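# Stopping, nesting, and resampling a majority vote only select a number of voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an ensemble of binary classifiers, consider the voting schemes built by stopping early when one label has a large enough lead, adding noise to the count, voting among disjoint or overlapping random committees, and feeding results back in as new votes, in any combination and to any depth. We show that each such scheme has exactly the same output distribution, on every example, as a plain majority vote of a random subset of the classifiers whose size is drawn before any votes are seen. So none of these schemes has a lower error rate than the best fixed number of voters, for any ensemble and any out-of-sample distribution. We also bound how many classifier evaluations the schemes can save. The equivalence fails with unequal weights or with three labels.

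## 1. Introduction

There are many ways to turn the votes of an ensemble into a decision. Voters can be sampled with replacement (Esposito and Saitta, 2004). Polling can stop once one label is far enough ahead (Wald, 1947; Hernández-Lobato et al., 2009; Aggarwal et al., 2023; Kalman and Moscovich, 2026). Voters can be grouped into committees that vote in turn (Boland et al., 1989; Böttcher and Kernell, 2021). They can repeatedly adopt the majority opinion of a few random peers (Becchetti et al., 2017). The count can be perturbed by noise (Papernot et al., 2018). Each method has its own parameters, and the methods can be combined.

This paper shows that, for two labels, all of these choices amount to choosing a distribution over a single parameter: the number of voters in a plain majority vote of randomly selected classifiers. The distribution depends only on the scheme. The equivalence is exact for every ensemble size, and it needs no assumptions about the accuracy or independence of the classifiers.

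The closest earlier work is Bax (2021). That paper writes the error rate of a random subset of voters in terms of hypergeometric basis curves, proves that any odd subset size can be the best one, and shows how to select the size from validation data. It compares subset sizes with each other. In contrast, this paper compares them with other ways to count votes, and finds that the best subset size is already optimal among all the schemes above. For more on how error depends on the number of voters, refer to Berend and Sapir (2007), Chen et al. (2024), and Liu (2026), who characterizes the possible curves for conditionally independent voters. Classical comparisons of direct and indirect voting (Boland et al., 1989) concern competent voters, for whom the full vote is the benchmark. Stopping rules for ensembles are also usually judged by agreement with the full vote. Neither comparison settles what is best when the full vote is not.

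Two known ideas are related to ours. The derivative of a voting probability is a sum of probabilities that voters are pivotal (Russo, 1981), and we use this throughout. Also, the logistic distribution is a scale mixture of normal distributions (Andrews and Mallows, 1974), which can be read as a limiting case of Theorem 1 for a constant stopping boundary.

The next section shows that stopping on a large lead is equivalent to drawing a number of voters. Section 3 develops a basis in which such equivalences become positivity statements. Section 4 uses the basis to prove the main result, Theorem 7. Section 5 covers validation and cost. Then Section 6 shows where the equivalence fails and lists some open questions.

## 2. Does stopping early ever lower the error rate?

There are $m$ classifiers, and each casts a vote in $\{-1,+1\}$. Our procedures treat the classifiers alike and the two labels alike. So the output distribution of a procedure is determined by its *profile* $y(i)$: the expected output when $i$ of the $m$ votes are $+1$. Profiles are *odd*, meaning $y(m-i)=-y(i)$.

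Since the labels are treated alike, we may let $+1$ stand for the incorrect label. If $w_i$ is the out-of-sample probability that exactly $i$ classifiers err, then the procedure has error rate
$$\sum_{i=0}^m w_i\,\frac{1+y(i)}{2}. \tag{1}$$

For odd $v\le m$, let $y_v$ be the profile of the majority vote of $v$ classifiers selected at random without replacement. Let $v=0$ stand for a fair coin, so $y_0=0$. A *number of voters* is zero or an odd $v\le m$, and $R(v)$ is its error rate. Call a profile a *mixture* if
$$y=\sum_v \Pr\{V=v\}\,y_v$$
for some random number of voters $V$. Note that $\Pr\{V=0\}=1-y(m)$, so the coin is not needed for procedures that always follow a unanimous ensemble.

Now poll the classifiers in random order. Let $X_1,X_2,\ldots$ be their votes, let $S_t=X_1+\cdots+X_t$, and call $|S_t|$ the *lead*. A *stopping rule* ends the poll at a time $\tau\le m$ and returns the majority so far, with a coin for ties. Let $q_t(x_1,\ldots,x_t)$ be the probability that $\tau>t$ if the first $t$ votes are $x_1,\ldots,x_t$. Treating the labels alike means that $q_t(-x)=q_t(x)$.

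Call the rule a *lead rule* if each $q_t$ is a coordinatewise nonincreasing function of $(|S_1|,\ldots,|S_t|)$. The main example is to stop as soon as $|S_t|\ge b_t$, for an arbitrary boundary $b_t$. This includes symmetric sequential probability ratio tests, stopping once the result of the full vote is certain, and posterior confidence thresholds with a uniform prior.

For example, let $m=7$ and stop when the lead reaches two. With two classifiers in error, this rule errs with probability $\frac1{21}$. With three in error, it errs with probability $\frac15$. Using 3, 5, or 7 voters with probabilities $\frac13$, $\frac4{15}$, and $\frac25$ gives the same values. In general,

**Theorem 1.** *For a stopping rule and $2k<m$, let $s_k$ be the average of $q_{2k}$ over the sequences with $k$ votes for each label. The rule has profile*
$$y=\sum_{2k<m}s_kT_k,\qquad T_k(i)=\frac{\binom ik\binom{m-i}k}{\binom m{2k}}\cdot\frac{2i-m}{m-2k}. \tag{2}$$
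*For a lead rule, this profile is a mixture, with $\Pr\{V>2k\}=s_k$.*

*Proof.* With $\operatorname{sgn}0=0$, the profile is $E\operatorname{sgn}S_\tau$. The sign changes only on leaving or entering a tie, and in both cases it changes by the value of the new vote. So
$$\operatorname{sgn}S_\tau=\sum_{t<m}\mathbf 1\{\tau>t\}\,X_{t+1}\big(\mathbf 1\{S_t=0\}+\mathbf 1\{S_{t+1}=0\}\big).$$

The terms for entering a tie have mean zero. This is because negating a tied sequence of length $t+1$ preserves its probability and its value of $q_t$, and reverses its last vote.

For leaving a tie, let $t=2k$. Given $S_{2k}=0$ and $X_{2k+1}$, the first $2k$ votes are uniform over tied sequences. So the term has mean $s_k\,E[\mathbf 1\{S_{2k}=0\}X_{2k+1}]$. The two factors of $T_k$ are the probability of the tie and the mean of the remaining votes. This proves (2). Applying it to the rule $\tau=v$ gives
$$y_v=\sum_{2k<v}T_k. \tag{3}$$
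(The increments $T_k$ are twice the error rate differences computed by Bax, 2021.) By (2) and (3), it remains to show that $s_{k+1}\le s_k$ for a lead rule.

In a uniform tied sequence of a given length, the lead is a Markov chain. From zero, it moves up. From $\ell>0$, with $u$ votes remaining, it moves up with probability $\frac12-\frac{\ell}{2u}$, which increases with $u$.

Let $L_t$ and $L'_t$ be the chains for lengths $2k$ and $2k+2$. Couple them so that, when they are equal, $L'$ moves up whenever $L$ does. When they are unequal they differ by at least two, by parity, so they cannot cross in one step. Hence $L'_t\ge L_t$ for all $t\le 2k$, and
$$s_{k+1}=E\,q_{2k+2}(L')\le E\,q_{2k}(L')\le E\,q_{2k}(L)=s_k. \qquad\blacksquare$$

So the error rate of a lead rule is a weighted average of the $R(v)$. Watching the lead can save evaluations, but it cannot beat the best number of voters. Note that $V$ is not the stopping time: $\tau$ depends on the votes, and $V$ does not.

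## 3. A basis to analyze nested votes

To combine schemes, we need a way to recognize mixtures without computing $V$. For a function $f$ on $\{0,\ldots,m\}$, define two functions on $\{0,\ldots,m-1\}$:
$$\Delta f(i)=f(i+1)-f(i),\qquad \mu f(i)=\frac{f(i+1)+f(i)}2.$$
The two operators commute, and $\Delta(fg)=\Delta f\,\mu g+\mu f\,\Delta g$.

Let
$$B^m_k(i)=\binom ik\binom{m-i}k$$
be the number of tied subsets of $2k$ voters. Let $C_m$ be the set of nonnegative combinations of the $B_k^m$. For $k>m/2$, $B_k^m$ is zero. For $k\le m/2$, it is zero at $i<k$ and positive at $i=k$, so these functions are linearly independent.

**Theorem 2.** *For $m\ge1$, an odd function $y:\{0,\ldots,m\}\to[-1,1]$ is a mixture if and only if $\Delta y\in C_{m-1}$. The distribution of $V$ is then unique.*

*Proof.* Changing one classifier's vote changes the majority of $2k+1$ voters exactly when that classifier is selected and the other $2k$ voters tie. So
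$$\Delta y_{2k+1}=2B_k^{m-1}\Big/\binom m{2k+1}. \tag{4}$$
This gives necessity and uniqueness.

If $\Delta y\in C_{m-1}$, then $\Delta y=\sum_{v\text{ odd}}\nu_v\Delta y_v$ with all $\nu_v\ge0$. The function $y-\sum\nu_vy_v$ is constant and odd, so it is zero. Also, $\sum\nu_v=y(m)\le1$. Give the remaining probability to $v=0$. $\blacksquare$

The following theorem collects the operations that stay within these sets. (For $m=0$, the only mixture is zero.)

**Theorem 3.** *Let $f,g\in C_m$, and let $y,z$ be mixtures for $m$ classifiers. Statements involving $m-1$ assume $m\ge1$.*

*(a) $fg\in C_m$.*

*(b) If $\phi$ plus some constant is in $C_m$, $k\le m/2$, and $\phi(k)\ge0$, then $\phi B_k^m\in C_m$.*

*(c) The function $f(i+1)g(i)+f(i)g(i+1)$ is in $C_{m-1}$. In particular, $\mu f\in C_{m-1}$.*

*(d) $\mu y$ is a mixture for $m-1$ classifiers.*

*(e) $1-yz\in C_m$.*

*Proof.* For (a), let $\lambda=i(m-i)$ and $\lambda_t=t(m-t)$. Then $\lambda-\lambda_t=(i-t)(m-i-t)$, so
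$$B_l^m=\frac1{(l!)^2}\prod_{t<l}(\lambda-\lambda_t)$$
and
$$(\lambda-\lambda_t)B^m_k=(k+1)^2B^m_{k+1}+(\lambda_k-\lambda_t)B^m_k.$$
The coefficients on the right are nonnegative for $t\le k\le m/2$. So, for $l\le k$, multiplying $B_k^m$ by the factors of $B_l^m$ one at a time always gives a nonnegative combination of basis functions with indices at least $k$.

For (b), suppose $\phi+c\in C_m$. By (a), $(\phi+c)B_k^m\in C_m$. It vanishes at $i<k$, so its expansion uses only indices at least $k$. Subtracting $cB_k^m$ changes only the coefficient with index $k$. Evaluating at $i=k$ shows that the new coefficient is $\phi(k)$.

For (c), write $j=m-1-i$. For $k\ge1$,
$$B_k^m(i+1)=B_{k-1}^{m-1}(i)\frac{(i+1)(j-k+1)}{k^2},\qquad B_k^m(i)=B_{k-1}^{m-1}(i)\frac{(j+1)(i-k+1)}{k^2}. \tag{5}$$
It is enough to take $f=B_k^m$ and $g=B_l^m$ with $l\le k\le m/2$. The case $k=0$ is immediate. Note that $ij=B_1^{m-1}(i)$ is in $C_{m-1}$.

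If $l=0<k$, the function in (c) is $B_{k-1}^{m-1}/k^2$ times
$$(i+1)(j-k+1)+(j+1)(i-k+1). \tag{6}$$
This is $2ij$ plus a constant. At $i=k-1$ it equals $k(m-2k+1)\ge0$, so (b) applies.

If $l\ge1$, the function in (c) is
$$\frac{(ij+m)\,B_{l-1}^{m-1}}{k^2l^2}\cdot B_{k-1}^{m-1}\Big[(j-k+1)(i-l+1)+(i-k+1)(j-l+1)\Big].$$
The bracket is $2ij$ plus a constant. At $i=k-1$ it equals $(m-2k+1)(k-l)\ge0$. Apply (b), then (a).

For (d), $\mu y$ is odd and takes values in $[-1,1]$. It is zero if $m=1$. Otherwise $\Delta\mu y=\mu\Delta y\in C_{m-2}$ by (c), and Theorem 2 applies.

For (e), the case $m=0$ is immediate. Otherwise, by (d), (2), and (3), each of $\mu y$ and $\mu z$ is $2i-(m-1)=i-j$ times a member of $C_{m-1}$. So by (a),
$$\Delta(1-yz)=-\Delta y\,\mu z-\mu y\,\Delta z=(j-i)\sum_k a_kB_k^{m-1}$$
with all $a_k\ge0$. Subtracting the two parts of (5) gives
$$\Delta B_k^m=(j-i)B_{k-1}^{m-1}/k. \tag{7}$$
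Hence $1-yz$ is $\sum_k(k+1)a_kB_{k+1}^m$ plus a constant. At $i=0$, we see that the constant is $1-y(0)z(0)\ge0$. $\blacksquare$

Part (e) says that the probability of disagreement between two independently run mixtures is in $C_m$. This is useful because ties are built from disagreements.

Let $M(z_1,\ldots,z_{2k+1})$ be the expected majority of independent votes with means $z_1,\ldots,z_{2k+1}$. It is multilinear, and $\partial M/\partial z_a$ is the probability that the votes other than $a$ tie. A set of $2k$ votes can be split into disagreeing pairs in $k!$ ways if it is tied, and in no way otherwise. Taking expectations,
$$\frac{\partial M}{\partial z_a}=\frac1{2^kk!}\sum_{\pi}\ \prod_{\{b,c\}\in\pi}(1-z_bz_c), \tag{8}$$
where $\pi$ ranges over the ways to split the indices other than $a$ into pairs.

## 4. Optimal voting schemes

Split nine classifiers at random into three districts of three, and take the majority of the district majorities. With at most three classifiers in error, the result is correct. With four in error, it is incorrect with probability $\frac3{14}$. The same is true of using 7 voters with probability $\frac{27}{35}$ and 9 voters otherwise. The next three theorems show that this always happens, for three ways to build on earlier votes.

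The first way is to let committees draw independently from the whole ensemble. The committees may have different sizes, and a classifier may serve on several of them.

**Theorem 4.** *Run an odd number of procedures independently on the same $m$ votes, and return the majority of their outputs. If their profiles are mixtures, then so is the resulting profile.*

*Proof.* Let the profiles be $z_1,\ldots,z_{2k+1}$. The resulting profile is $y(i)=M(z_1(i),\ldots,z_{2k+1}(i))$. Put $z_a^t=(1-t)z_a(i)+t\,z_a(i+1)$. Then
$$\Delta y(i)=\sum_a\Delta z_a(i)\int_0^1\frac{\partial M}{\partial z_a}(z^t)\,dt.$$
By (8) and Theorems 2 and 3(a), it is enough to show that, for each pairing $\pi$,
$$\int_0^1\prod_{\{b,c\}\in\pi}(1-z_b^tz_c^t)\,dt\ \in\ C_{m-1}. \tag{9}$$

Each factor can be written as
$$1-z_b^tz_c^t=t^2f_{bc}(i+1)+(1-t)^2f_{bc}(i)+2t(1-t)h_{bc}(i),$$
where
$$f_{bc}=1-z_bz_c,\qquad h_{bc}=(1-\mu z_b\,\mu z_c)+\tfrac14\Delta z_b\,\Delta z_c.$$
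By Theorem 3(a), (d), and (e), $f_{bc}\in C_m$ and $h_{bc}\in C_{m-1}$.

Expand the product in (9). Suppose a term takes the first summand from $\alpha$ pairs, the second from $\beta$ pairs, and the third from $\rho$ pairs. Its integral is
$$F(i+1)\,G(i)\,H(i)\cdot2^\rho\int_0^1t^{2\alpha+\rho}(1-t)^{2\beta+\rho}\,dt,$$
with $F,G\in C_m$ and $H\in C_{m-1}$.

Exchanging the first and second summands permutes the terms. It exchanges $F$ with $G$, and it leaves the integral over $t$ unchanged. So the integral in (9) is a nonnegative combination of functions
$$\big[F(i+1)G(i)+F(i)G(i+1)\big]H(i).$$
These are in $C_{m-1}$ by Theorem 3(c) and (a). $\blacksquare$

The second way is to use disjoint districts. For this, it helps to average over the votes. For a profile $y$, let $Y(x)$ be the expected output when the $m$ votes are independent with mean $x$:
$$Y(x)=\sum_i\binom mi\Big(\frac{1+x}2\Big)^i\Big(\frac{1-x}2\Big)^{m-i}y(i).$$
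The polynomials in this sum are linearly independent, so $Y$ determines $y$. Let $Y_v$ correspond to $y_v$, and let $c_k=\binom{2k}k4^{-k}$. Since $2k$ independent votes tie with probability $c_k(1-x^2)^k$, (3) and (8) give
$$Y_{2k+1}(x)=x\sum_{l\le k}c_l(1-x^2)^l,\qquad Y_{2k+1}'(x)=(2k+1)c_k(1-x^2)^k. \tag{10}$$

**Theorem 5.** *Select an odd number of disjoint districts of given sizes at random, run a procedure independently on each, and return the majority of their outputs. If their profiles are mixtures, then so is the resulting profile.*

*Proof.* Replace each procedure by its random number of voters, and condition on those numbers, $v_1,v_2,\ldots$. The districts are disjoint, so $Y=M(Y_{v_1},Y_{v_2},\ldots)$.

Let $P$ be the set of polynomials in $1-x^2$ with nonnegative coefficients. By (10), the derivative of $1-Y_uY_v$ is $-x$ times a member of $P$. Each $-x(1-x^2)^l$ is the derivative of $(1-x^2)^{l+1}/(2l+2)$, and $1-Y_uY_v\ge0$ at $x=1$. So $1-Y_uY_v\in P$.

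By (8) and the chain rule, $Y'\in P$. Since $Y(0)=0$ and $Y$ has degree at most $m$, (10) gives $Y=\sum_{v\text{ odd},\,v\le m}\nu_vY_v$ with all $\nu_v\ge0$. Also, $\sum\nu_v=Y(1)\le1$. Since $Y$ determines $y$, we have $y=\sum\nu_vy_v$. $\blacksquare$

The third way is feedback: the result of a vote joins the ensemble as a new vote, alongside the votes that produced it.

**Theorem 6.** *Run a procedure on $m$ votes, add its output to those votes, and run a second procedure on the resulting $m+1$ votes. If both profiles are mixtures, then so is the resulting profile.*

*Proof.* Let the first profile be $z$ and the second be $y$. Let $f=\Delta y$, which is in $C_m$. The resulting profile is
$$y^*(i)=\frac{1-z(i)}2\,y(i)+\frac{1+z(i)}2\,y(i+1)=\mu y(i)+\tfrac12z(i)f(i).$$
So
$$\Delta y^*=\tfrac12\Delta z\,\mu f+\big(\mu f+\tfrac12\mu z\,\Delta f\big).$$
The first term is in $C_{m-1}$ by Theorem 3(a) and (c). The second is linear in $f$, so we may take $f=B_k^m$. For $k=0$, it equals one. For $1\le k\le m/2$, with $j=m-1-i$, (5) and (7) show that it equals $\phi B_{k-1}^{m-1}$, where
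$$\phi=\frac{(i+1)(j-k+1)+(j+1)(i-k+1)}{2k^2}-\frac{(i-j)\,\mu z}{2k}.$$

The first fraction is $ij/k^2$ plus a constant. In the second, $(i-j)/(m-1)$ is the profile of one voter among $m-1$ classifiers. So $(m-1)-(i-j)\mu z\in C_{m-1}$ by Theorem 3(d) and (e). Hence $\phi$ plus a constant is in $C_{m-1}$. Finally,
$$\phi(k-1)=\frac{(m-2k+1)\big(1+\mu z(k-1)\big)}{2k}\ge0.$$
Apply Theorem 3(b), then Theorem 2. $\blacksquare$

Now put the pieces together. Define the *majority schemes* to be the smallest family of procedures, over all ensemble sizes, that contains the first two items below and is closed under the rest.

- **Early stopping.** Use a lead rule. (Plain votes are lead rules.)
- **Noisy count.** Return $\operatorname{sgn}(S_m+\sigma Z)$, with $Z$ standard normal and $\sigma>0$.
- **Overlapping committees.** Run any $N$ majority schemes independently on the votes, then apply a majority scheme to the $N$ outputs.
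- **Districts.** Run any $N$ majority schemes independently on disjoint random districts of given sizes, then apply a majority scheme to the $N$ outputs.
- **Feedback.** Add the output of a majority scheme to the votes, then apply a majority scheme to the enlarged set.
- **Random choices and limits.** Select a majority scheme at random, independently of the votes, or take a limit of output distributions of majority schemes.

Sampling with replacement uses overlapping committees of one voter each. Rounds of deliberation, in which each agent adopts the majority of a fresh random sample from the previous round, use overlapping committees repeatedly. Random choices of $\sigma$ give Laplace noise and logistic noise (Andrews and Mallows, 1974), and logistic noise gives a softmax of the counts at any temperature.

**Theorem 7.** *For every majority scheme on $m$ classifiers, there is a random number of voters $V$, with a unique distribution that depends only on the scheme, such that on every example the scheme has the same output distribution as the majority vote of $V$ classifiers selected at random without replacement. Hence, for every ensemble and every out-of-sample distribution, the scheme has error rate*
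$$\sum_v\Pr\{V=v\}\,R(v)\ \ge\ \min_vR(v).$$

*Proof.* We check that each item in the definition produces mixtures. Theorem 1 covers early stopping, and Theorem 6 covers feedback. For each $m$, the mixtures form a compact convex set, which covers random choices and limits.

For overlapping committees and districts, the outer scheme is a mixture. So replace it by a majority vote over a random subset of the $N$ outputs, and condition on the subset. If it is empty, the output is a coin. Otherwise, Theorem 4 or Theorem 5 applies.

For the noisy count, take a large odd $N$. Let each of $N$ independent committees return one random classifier's vote with probability $m/(\sigma\sqrt N)$, and a coin otherwise. By Theorem 4, their majority is a mixture. Each committee's vote has mean $(2i-m)/(\sigma\sqrt N)$. By the central limit theorem, the profile of their majority converges to that of $\operatorname{sgn}(2i-m+\sigma Z)$.

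Uniqueness follows from Theorem 2, and the error rate follows from (1). $\blacksquare$

Since the equivalence holds example by example, the same conclusion holds for any loss that depends on the example and the output. It also carries over to real-valued predictions combined by nested odd-sized medians of random groups, as in the remedian (Rousseeuw and Bassett, 1990). Comparing each prediction to a threshold turns medians into majorities. So the output has the same distribution as the median of $V$ random predictions.

## 5. Selecting a scheme

Assume we have $n$ validation examples, drawn i.i.d. from the out-of-sample distribution and independent of the ensemble. Let $\hat w_i$ be the fraction with $i$ classifiers in error. Following Bax (2021), estimate error rates by inference: substitute $\hat w_i$ for $w_i$ in (1). By Theorem 7, a search over numbers of voters is already a search over all majority schemes.

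**Theorem 8.** *With probability at least $1-\delta$, the inference estimates for all majority schemes are simultaneously within*
$$\eta=\sqrt{\frac{\ln2-\ln\delta}{2n}}$$
*of their out-of-sample error rates. In that event, the number of voters with the lowest estimate has error rate within $2\eta$ of the best majority scheme.*

*Proof.* By Theorem 7 and (4), the error probability $(1+y(i))/2$ is nondecreasing in $i$, with values in $[0,1]$. Summing by parts, the estimation error is at most the largest difference between the empirical and true distribution functions of $i$. That difference exceeds $\eta$ with probability at most $2e^{-2n\eta^2}$ (Massart, 1990). The last claim follows because some number of voters is a best scheme. $\blacksquare$

The bound in Bax (2021) covers plain votes only, and it has $\ln(m+1)$ in place of $\ln2$.

Schemes are also chosen to save work, so we should check that $V$ is not much larger than the cost of the scheme. The next theorem allows any implementation, including any adaptive order of evaluation. Its proof is a second-derivative version of the sequential information inequality (Wolfowitz, 1947).

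**Theorem 9.** *Suppose a majority scheme can be implemented with at most $K>0$ expected classifier evaluations for every pattern of votes. Then, for every integer $\kappa\ge1$,*
$$\Pr\{V>2\kappa\}\le\frac{4K}{\kappa}.$$
*So, for each $\epsilon>0$ and each out-of-sample distribution, some number of voters $v\le4K/\epsilon+1$ has error rate at most $\epsilon$ more than the scheme.*

*Proof.* Let the votes be independent with mean $x\in[0,1)$. Let $X_1,\ldots,X_\tau$ be the votes evaluated, let $D$ be the output, and put $\xi_t=X_t/(1+xX_t)$. The probability of a run depends on $x$ only through $\prod_{t\le\tau}(1+xX_t)$. Differentiating twice,
$$Y''(x)=E\Big[D\Big(\big(\textstyle\sum_{t\le\tau}\xi_t\big)^2-\sum_{t\le\tau}\xi_t^2\Big)\Big].$$
Given the past, $\xi_t$ has mean zero and variance $1/(1-x^2)$. So the squared sum and the sum of squares both have mean $E\tau/(1-x^2)$, and $|Y''(x)|\le2K/(1-x^2)$. Define $s$ by $1-x^2=e^{-s}$. Then
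$$Y(x)-xY'(x)=-\int_0^xt\,Y''(t)\,dt\le Ks. \tag{11}$$

The left side is the average of $Y_V(x)-xY_V'(x)$. Each of these terms is nonnegative, because $Y_v(0)=0$ and $Y_v$ is concave on $[0,1]$ by (10).

Now let $v=2k+1$ with $k\ge1$. There are $2^{v-1}$ sequences of $v$ votes with a negative sum, and each has probability at most $2^{-v}(1-x^2)^{v/2}$. So $Y_v(x)\ge1-e^{-ks}$. Also, $Y_v'(0)$ is the mean of $|S_v|$ for fair votes, which is at most $\sqrt v\le\sqrt{3k}$. Using (10) and $x\le\sqrt s$,
$$Y_v(x)-xY_v'(x)\ge1-\big(1+\sqrt{3ks}\big)e^{-ks}.$$
This is at least $\frac12$ if $ks\ge2$. Setting $s=2/\kappa$ in (11) proves the first claim.

For the second, replace $V$ by $\min(V,2\kappa-1)$. By (2) and (3), the error probabilities of all numbers of voters on a given example lie on the same side of $\frac12$. So the replacement changes the error rate by at most $2K/\kappa$. Take $\kappa=\lceil2K/\epsilon\rceil$. $\blacksquare$

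Early stopping saves the most on easy examples, which a worst-case cost does not reflect. For lead rules, we can compare costs example by example.

For $0<\epsilon<1$, let $\Lambda=1+\ln(\log_2(2m)/\epsilon)$. Define the *shortened vote* of $v$ voters as follows. Poll them in random order, stop at the first power of two $t<v$ with $|S_t|\ge\sqrt{2\Lambda t}$, or at $v$ if there is none, and return the majority so far.

**Theorem 10.** *For any lead rule, draw $V$ as in Theorem 1 and use the shortened vote of $V$ voters. On every example, its error probability is within $\epsilon$ of the rule's, and its expected number of evaluations is at most $384\,\Lambda$ times the rule's.*

*Proof.* Fix an example, and let $\gamma=|2i-m|/m$, with $\gamma^{-2}=\infty$ if $\gamma=0$. We use the inequality of Hoeffding (1963): a sum of $t$ votes sampled without replacement exceeds its mean by $a\ge0$ or more with probability at most $e^{-a^2/2t}$.

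*Error.* Condition on $V$ and $S_V$. The first $t$ votes are a sample without replacement from the $V$ votes. So each check stops with the sign opposite to $S_V$ with probability at most $e^{-\Lambda}$. There are at most $\log_2(2m)$ checks, so shortening changes the output with probability at most $\epsilon$.

*Cost of the shortened vote.* Suppose $\gamma>0$, and let $t_0$ be the least power of two that is at least $8\Lambda/\gamma^2$. At $t=2^lt_0$, the threshold is at most $\gamma t/2$. So polling continues past $t$ with probability at most $e^{-\gamma^2t/8}\le e^{-2^l}$. Given $V$, the expected cost is at most
$$t_0\Big(1+\sum_{l\ge0}2^le^{-2^l}\Big)\le2t_0\le32\Lambda/\gamma^2.$$
It is also at most $V$. So, for every $\gamma$, the expected cost is at most $32\Lambda\,E\min(V,\gamma^{-2})$.

*Cost of the rule.* It remains to show that $E\tau\ge\frac1{12}E\min(V,\gamma^{-2})$. Let $H=\min(m,\gamma^{-2})/8$, and take an integer $h$ with $1\le h\le H$. Then $\gamma^2\le\frac18$, so $i$ and $m-i$ are both at least $m/4\ge2h$.

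Let $p$ be the distribution of the first $2h$ votes polled. Let $p_0$ be the distribution of the first $2h$ votes of a uniform tied sequence of length $4h$. For a sequence $x$ with $a$ votes for one label and $b=2h-a$ for the other,
$$\frac{\sqrt{p(x)p(-x)}}{p_0(x)}=\text{constant}\cdot\prod_{l<a}f_l\prod_{l<b}f_l,\qquad f_l=\frac{\sqrt{(i-l)(m-i-l)}}{2h-l}.$$
The $f_l$ are nondecreasing, so this ratio is smallest when $a=b=h$. For such a sequence,
$$p(x)\ge4^{-h}\prod_{l<h}\Big(1-\frac{\gamma^2m^2}{(m-2l)^2}\Big)\ge4^{-h}(1-4\gamma^2h)\ge\frac{4^{-h}}2.$$
Also, $p_0(x)=4^{-h}c_h/c_{2h}\le\sqrt2\cdot4^{-h}$, because $c_h\sqrt h$ increases with $h$. So $(p(x)+p(-x))/2\ge p_0(x)/3$ for all $x$. Since $q_{2h}(-x)=q_{2h}(x)$,
$$\Pr\{\tau>2h\}\ge\tfrac13\sum_xq_{2h}(x)p_0(x)\ge\tfrac13s_{2h}=\tfrac13\Pr\{V>4h\}.$$
Finally, $\Pr\{\tau>0\}=\Pr\{V>0\}$ and $V\le m$. So
$$E\tau\ge\tfrac23\sum_{0\le h\le H}\Pr\{V>4h\}\ge\tfrac16E\min(V,4H)\ge\tfrac1{12}E\min(V,\gamma^{-2}).\qquad\blacksquare$$

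The constant is not optimized. The point is that one fixed shortcut, applied to a random number of voters, matches every stopping boundary to within $\epsilon$ in error and a factor $O(\ln\ln m+\ln(1/\epsilon))$ in cost.

## 6. Limits of the Equivalence

### 6.1. Other Stopping Rules

Being a mixture is necessary for the conclusion of Theorem 7, as well as sufficient.

**Theorem 11.** *If a profile $y$ is not a mixture, then for some out-of-sample distribution it has a lower error rate than every number of voters.*

*Proof.* Otherwise, $\max_w\min_v\sum_iw_i(y_v(i)-y(i))\le0$. By the minimax theorem, some mixture $z$ has $z(i)\le y(i)$ for all $i$. Both functions are odd, so $z=y$. $\blacksquare$

Stopping rules other than lead rules can fail to be mixtures. Let $m=7$. Poll three classifiers, stop if they disagree, and poll all seven if they agree. This rule has $(s_0,s_1,s_2,s_3)=(1,1,0,\frac1{10})$, which is not monotone.

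Let $(w_1,w_3,w_5)=(11,5,13)/29$. In units of $1/1015$, the error rates for 1, 3, 5, and 7 voters are 455, 455, 505, and 455. The rule's error rate is 450.

### 6.2. Unequal Weights

Giving one voter extra weight can nearly halve the error rate, even if that voter is selected at random.

**Theorem 12.** *Let $m$ and $h$ be odd, with $3\le h\le m-2$. Give one random classifier weight $h$ and the others weight one. For some out-of-sample distribution, the weighted vote has error rate $\frac14+\frac{h-2}{4m}$, while every number of voters has error rate at least $\frac12-\frac1{2h}$.*

*Proof.* Let $a=(m-h)/2$ and $w_a=w_{m-a-1}=\frac12$. The weighted vote is correct if $i\le a$, and it follows the heavy voter if $a<i<m-a$. So its error rate is $(m-a-1)/(2m)$, as claimed.

By oddness, $R(v)=\frac12-\frac14\Delta y_v(a)$. By (4), each of the $h$ increments $\Delta y_v(i)$ with $a\le i\le m-1-a$ is at least $\Delta y_v(a)$. They sum to at most two, so $\Delta y_v(a)\le2/h$. $\blacksquare$

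With $h$ near $\sqrt m$, the ratio of the error rates approaches two as $m$ increases.

### 6.3. More Than Two Labels – Future Work

With three labels, early stopping can beat every subset size. Use plurality voting with ties broken uniformly, let $m=7$, and stop when the top label leads the next by two. With probability $\frac25$, let the votes split 4–2–1, with the four votes correct. Otherwise, let them split 5–2, with the two votes correct. In units of $1/105$, the error probabilities are:

| Voters | 1 | 2 | 3 | 4 | 5 | 6 | 7 | Stopping rule |
|---|---|---|---|---|---|---|---|---|
| 4–2–1 split | 45 | 45 | 31 | 21 | 15 | 0 | 0 | 5 |
| 5–2 split | 75 | 75 | 90 | 90 | 105 | 105 | 105 | 100 |
| Overall | 63 | 63 | 66.4 | 62.4 | 69 | 63 | 63 | 62 |

So one goal for future research is to find a small family of plurality schemes that plays the role that numbers of voters play for two labels. For two labels, it remains to determine whether Theorem 7 extends to rounds of deliberation in which each agent always counts its own previous vote, since the operations in Section 4 do not cover that case. It would also be useful to know whether the example-by-example cost comparison in Theorem 10 extends from lead rules to all majority schemes.

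## References

Aggarwal, P., Madaan, A., Yang, Y., Mausam, 2023. Let's sample step by step: Adaptive-Consistency for efficient reasoning and coding with LLMs. arXiv:2305.11860.

Andrews, D.F., Mallows, C.L., 1974. Scale mixtures of normal distributions. Journal of the Royal Statistical Society B 36.

Bax, E., 2021. Selecting a number of voters for a voting ensemble. arXiv:2104.11833.

Becchetti, L., Clementi, A., Natale, E., Pasquale, F., Silvestri, R., Trevisan, L., 2017. Simple dynamics for plurality consensus. Distributed Computing 30.

Berend, D., Sapir, L., 2007. Monotonicity in Condorcet's jury theorem with dependent voters. Social Choice and Welfare 28.

Boland, P.J., Proschan, F., Tong, Y.L., 1989. Modelling dependence in simple and indirect majority systems. Journal of Applied Probability 26.

Böttcher, L., Kernell, G., 2021. Tradeoffs in hierarchical voting systems. arXiv:2110.02298.

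Chen, L., Davis, J.Q., Hanin, B., Bailis, P., Stoica, I., Zaharia, M., Zou, J., 2024. Are more LLM calls all you need? arXiv:2403.02419.

Esposito, R., Saitta, L., 2004. A Monte Carlo analysis of ensemble classification. International Conference on Machine Learning.

Hernández-Lobato, D., Martínez-Muñoz, G., Suárez, A., 2009. Statistical instance-based pruning in ensembles of independent classifiers. IEEE Transactions on Pattern Analysis and Machine Intelligence 31.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58.

Kalman, J., Moscovich, A., 2026. Optimized sequential testing for binary ensemble classifiers. arXiv:2606.15237.

Liu, Y., 2026. When can voting help, hurt, or change course? Exact structure of binary test-time aggregation. arXiv:2605.05592.

Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Annals of Probability 18.

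Papernot, N., Song, S., Mironov, I., Raghunathan, A., Talwar, K., Erlingsson, Ú., 2018. Scalable private learning with PATE. International Conference on Learning Representations.

Rousseeuw, P.J., Bassett, G.W., 1990. The remedian: a robust averaging method for large data sets. Journal of the American Statistical Association 85.

Russo, L., 1981. On the critical percolation probabilities. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 56.

Wald, A., 1947. Sequential Analysis. Wiley.

Wolfowitz, J., 1947. The efficiency of sequential estimates and Wald's equation for sequential processes. Annals of Mathematical Statistics 18.
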